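# Invariance Is Uniformly Minimax Exactly for Causal-Forest Shifts: Binary Labels and a Finite Shifting Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-distribution (OOD) generalization asks for a predictor with the best worst-case risk over a set of environments. We determine the sets for which an invariant predictor always achieves this, in the following setting. The label is binary and the loss is cost-weighted error. The environments are an arbitrary set of joint laws of the label and a finite variable recoverable from the input, with each pair of values possible in some environment. The rest of the input is evidence from a fixed mechanism. Features are unrestricted and may be randomized.

We prove that every evidence mechanism admits an invariant predictor that is minimax for all costs if and only if the closed convex hull of the environments is generated by a *causal forest*. This is a covariate shift followed by a sequence of steps, each of which is, for each label, either fixed or entirely free. In that case every Maximal Invariant Predictor computed from affinely spanning training environments is minimax. No graph, independence or product structure is assumed: the causal structure is derived from the optimality of invariance.

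## 1 Introduction

A predictor trained on data from a few sources is often used on data from others. The OOD problem models this with a set $\mathcal P$ of environments and asks for

$$\arg\min_f\ \sup_{P\in\mathcal P}\ \mathrm{Risk}(f,P). \tag{1}$$

Most of $\mathcal P$ is never observed, so a surrogate is needed. Following Arjovsky et al. (2019), Koyama and Yamaguchi (2020) studied the *Maximal Invariant Predictor* (MIP), a solution of

$$\max_{\Phi:\ Y\perp\mathcal E\mid\Phi}\ I(Y;\Phi), \tag{2}$$

where $\mathcal E$ is the training environment and $\Phi$ is any feature of the input. They asked when invariance solves (1), and sought an answer that is not tied to a particular graph or linear model. Their answer is a sufficient condition in two parts. Some invariant feature must be *controllable*, meaning that each environment can be modified to make the rest of the input uninformative. One feature must also generate all the invariant ones.

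We give a necessary and sufficient condition for binary classification when the shifts act on the label and a finite variable. We ask for a guarantee that depends only on what can shift, and therefore holds however the stable part of the input is produced. Our contributions, all at the population level, are as follows.

1. We prove that invariance has this guarantee, for all misclassification costs at once, exactly when the environments form a causal forest (Theorem 3.2). The main work is necessity, which starts from an unstructured set of distributions.
2. We show that most of this structure is forced even if each cost may use its own feature (Theorem 3.3). In particular, the environment must split into a covariate shift and label-wise shifts that vary independently.
3. When the labels are balanced and each class draws its shift independently from one common set, we prove an all-or-nothing law (Theorem 3.5). Either the MIP is always minimax, or there is a task on which every invariant feature is useless while another classifier beats chance in every environment.

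Section 2 gives the setting and Section 3 the results. Section 4 constructs the MIP, and Section 5 gives examples. The proofs are in the appendix.

## 2 Notations and Problem Setting

**Notation.** The label is $Y\in\{0,1\}$, and the *shifting variable* $W$ takes values in a finite set $\mathcal W$. An *environment* is a law $P$ of $(W,Y)$. We write $P^y(w)=P(W=w,Y=y)$, and $\langle\cdot,\cdot\rangle$ is the inner product on $\mathbb R^{\mathcal W}$.

The *evidence* $C$ is drawn from a kernel $K(\cdot\mid W,Y)$ on a standard Borel space. The kernel is the same in every environment. The input $X$ is any one-to-one Borel image of $(W,C,U)$, where $U$ is independent uniform noise. Features and classifiers are measurable functions of $X$, so they may randomize through $U$.

**Coverage assumption.** Throughout, each pair $(w,y)$ has positive probability in at least one member of $\mathcal P$. Nothing else is assumed about $\mathcal P$.

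**Invariant predictors.** A feature $\Phi$ is *invariant* on a set of environments if a single function $F$ of $\Phi$ is a version of $P(Y=1\mid\Phi)$ in all of them. Unless stated otherwise, the set is $\mathcal P$. We call $F$ an *invariant predictor* and $O=F/(1-F)\in[0,\infty]$ its odds. For bounded $\varphi$ it satisfies the calibration identity

$$\mathbb E_P[(Y-F)\varphi(F)]=0. \tag{3}$$

Invariance is linear in $P$, so it extends to affine combinations of environments.

A finite training set in $\mathcal P$ is *spanning* if its affine hull contains $\mathcal P$. One with at most $2|\mathcal W|$ members always exists. A MIP maximizes $I(Y;\Phi)$ among the features invariant on the training set, where the training environments are pooled with any positive weights.

**Formal problem statement.** For a cost $\gamma>0$, the risk of a classifier $\hat Y$ is

$$R_\gamma(\hat Y,P)=\gamma\,P(\hat Y=1,Y=0)+P(\hat Y=0,Y=1).$$

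In every environment, the best classifier based on an invariant $\Phi$ is $1\{O>\gamma\}$, and the treatment of ties does not affect its risk. We call $F$ **$\gamma$-optimal** if this rule minimizes $\sup_{P\in\mathcal P}R_\gamma$ among all classifiers, invariant or not. We call $F$ **OOD optimal** if it is $\gamma$-optimal for every $\gamma$.

Invariance and optimality are unchanged when $\mathcal P$ is replaced by its closed convex hull.

## 3 Theory

### 3.1 Related theoretical works

Earlier guarantees start from a structure and deduce optimality. Rojas-Carulla et al. (2018) consider the distributions that share a given conditional. Subbaswamy et al. (2022) assume a known graph with marked unstable edges. Veitch et al. (2021) obtain minimax optimality when the association is purely spurious. Kühne et al. (2026) give sufficient conditions for the stable blanket to be worst-case optimal, with examples showing that the conditions cannot simply be dropped.

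The closest model to ours is that of Puli et al. (2022), in which the law of a nuisance given the label varies freely. They compare representations within a class defined by conditional independence. Kamath et al. (2021) and Rosenfeld et al. (2021) exhibit particular models in which invariant risk minimization fails.

To our knowledge, no earlier work characterizes the sets of environments for which invariance is optimal.

### 3.2 Causal forests

Consider a finite rooted tree whose internal vertices are *fixed* or *free*. A fixed vertex carries a distribution over its children. A *strategy* assigns any distribution over the children to each free vertex. Walking down from the root gives a law on the leaves, and the set of all such laws is a **tree family**.

**Definition 3.1.** A **causal forest** is a finite rooted forest with leaf set $\mathcal W$, together with:

- a compact convex set $\Lambda$ of distributions over the roots;
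- a fixed label distribution $\pi_r$ at each root $r$;
- for each internal vertex and each label, either a fixed distribution over the children or the mark "free".

An environment of the forest is a choice of $\lambda\in\Lambda$ and of one strategy for each label. It draws $r\sim\lambda$, then $Y\sim\pi_r$, and then walks from $r$ to a leaf $W$ using the transitions for $Y$.

The choice of root is a covariate shift. Each later step is a mechanism that is either stable or open to arbitrary intervention.

**Theorem 3.2.** *In the setting of Section 2, the following are equivalent.*

*(a) For every finite-valued evidence kernel, some invariant predictor is OOD optimal.*

*(b) For every evidence kernel and every spanning training set, a MIP exists and every MIP is OOD optimal.*

*(c) The closed convex hull of $\mathcal P$ is the set of environments of a causal forest.*

The training environments in (b) may be arbitrarily close together, so this is a guarantee of extrapolation. The learner needs to know neither the forest nor how $W$ is encoded in $X$.

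Most of (c) follows from a weaker hypothesis.

**Theorem 3.3.** *Suppose that*

*(w) for every finite-valued evidence kernel and every $\gamma>0$, some invariant predictor is $\gamma$-optimal.*

*Then $\mathcal W$ has a partition into cells $H$, with label distributions $\pi_H$, tree families $\mathcal Q^0_H,\mathcal Q^1_H$ on $H$, and a compact convex set $\Lambda$ of distributions over the cells, such that the closed convex hull of $\mathcal P$ consists exactly of the laws*

$$P(w,y)=\lambda(H)\,\pi_H(y)\,Q^y_H(w)\quad(w\in H),\qquad \lambda\in\Lambda,\ \ Q_H^y\in\mathcal Q_H^y. \tag{4}$$

Koyama and Yamaguchi begin by splitting the environment into a part that affects the invariant feature and a part that does not. Theorem 3.3 shows that a splitting of this kind is necessary, with $\lambda$ as the first part and the $Q^y_H$ as the second. Asking one predictor to serve all costs adds only that the two labels share a tree.

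### 3.3 Consequences

**Corollary 3.4.** *Suppose that the probabilities $P(w,y)$ are bounded away from zero on $\mathcal P$. Then (w) holds if and only if $P(Y\mid W)$ is the same in all environments.*

Thus, when the relation between $W$ and $Y$ shifts but all probabilities stay bounded below, invariance is strictly suboptimal for some evidence and cost.

**Theorem 3.5.** *Let $Y$ be a fair coin, and let the environment choose the two laws of $W$ given $Y$ independently from a set $\mathcal Q$. Exactly one of the following holds.*

1. *The closed convex hull of $\mathcal Q$ is a tree family, and (b) holds.*
2. *There is a three-valued evidence kernel for which every invariant feature is independent of $Y$ in every environment, while some classifier has worst-case accuracy above $1/2$.*

## 4 Constructing the Maximal Invariant Predictor

A statistic has one law under each label. Its *ROC curve* $\phi(\alpha)$ is the largest true-positive rate among its tests with false-positive rate at most $\alpha$.

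Every continuous, concave, nondecreasing $\phi:[0,1]\to[0,1]$ with $\phi(1)=1$ is the curve of a *canonical pair* of laws. This pair is uniform on $[0,1]$ under label 0 and has distribution function $\phi$ under label 1. We use the following theorem of Blackwell (1953).

> A pair of laws with curve $\phi$ can be transformed by a single Markov kernel into any pair, on a standard Borel space, whose curve is at most $\phi$.

Given a causal forest, we define a statistic $T_h$ with curve $\phi_h$ at each vertex $h$, working upward. At a leaf, $T_h=C$. Otherwise let $h'$ be the child through which the walk passes.

| Type of $h$ | Statistic $T_h$ |
|---|---|
| fixed for both labels | the pair $(h',T_{h'})$ |
| free for both labels | $T_{h'}$, transformed into the canonical pair of $\min_{h''}\phi_{h''}$, the minimum over all children |
| free for 0, fixed for 1 | $T_{h'}$, transformed into the canonical pair of $\phi_{h'}$ |
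| fixed for 0, free for 1 | as in the previous row, with the labels exchanged |

In the last three rows $h'$ is forgotten. In the third, $\phi_h=\sum_{h'}p(h')\phi_{h'}$, where $p$ is the fixed transition for label 1.

By induction, the law of $T_h$, given the label and that the walk passes through $h$, does not depend on the strategies. Hence

$$\Phi^*=(r,T_r)$$

is invariant. Appendix A shows that it is a MIP and is OOD optimal.

## 5 Examples

**An optimal MIP that is not controllable.** Let $Y$ be a fair coin and let $W\in\{0,1\}$ be free for both labels. The evidence $C$ copies $Y$ or $W$, each with probability $1/2$.

No nonempty subset of $\{W,C\}$ is invariant. The two leaf curves are $\min(2\alpha,1)$ and $(1+\alpha)/2$. A MIP reports $C$, but flips it with probability $1/3$ when $C=W$. Its error is $1/3$ in every environment, which is minimax.

No environment makes this feature sufficient for $Y$, because $X$ always reveals $Y$ with positive probability.

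The choice of loss matters here. The log loss of this MIP is about $0.637$. Giving the label $C$ probability $1$ when $C\ne W$, and $0.6$ otherwise, has log loss at most $0.511$ in every environment. So Theorem 3.2 does not extend to log loss.

**Colored MNIST shifts.** Let $Y$ be a fair coin, and let the color $W$ agree with $Y$ with probability $q$, where $q$ takes at least two values. This family is not of the form (4). Two cells would force $P(Y\mid W)$ to be fixed, and one cell would force the two class-conditional laws to vary independently. Hence, for some evidence and cost, every invariant predictor is suboptimal. This does not exclude optimality for a particular kernel, such as one in which the digit's shape ignores its color.

**Fixed marginals.** Let $Y$ be a fair coin and let $W=(W_1,W_2)$ have uniform marginals on $m$ values. Each class chooses its coupling arbitrarily.

For $m=2$ this is a tree family: a free step decides whether $W_1=W_2$, and a fair coin does the rest. The tree need not follow the given coordinates.

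For $m=3$, let $C$ reveal $Y$ on $S=\{1,2\}^2$ and be blank elsewhere. Every coupling gives $S$ mass at least $1/3$, so worst-case accuracy $2/3$ is attainable. However, the signed coupling

$$\frac13\begin{pmatrix}0&0&1\\0&0&1\\1&1&-1\end{pmatrix}$$

lies in the affine hull of the couplings and vanishes on $S$. So a function supported on $S$ whose mean is the same for all couplings has mean zero. By the argument of Appendix E, every invariant feature is independent of $Y$.

## 6 Other Related Works

The link between invariance and calibration in every environment is due to Wald et al. (2021). Intersecting ROC regions is the equalized-odds construction of Hardt et al. (2016), and Vadhan and Zhang (2023) use a related recursion for interactive privacy. Event trees as causal models were developed by Shafer (1996).

Huber and Strassen (1973) studied when one statistic gives minimax tests between two sets of laws at all thresholds. We also require the statistic to be invariant, and we allow the two sets to be coupled.

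Our necessity proof uses Gurvich's theorem on read-once functions and Gallai's theorem on edge colorings. The nestedness argument of Appendix D is in the spirit of the characterization of series-parallel networks by greedy flows (Bein et al., 1985).

# Appendix

We take $\mathcal P$ closed and convex, and fix a strictly positive $\bar P\in\mathcal P$. For an event $G$ determined by $X$, put

$$k^y_G(w)=\Pr(G\mid W=w,Y=y).$$

This does not depend on the environment. The *rates* of a classifier are $\alpha=k^0_{\{\hat Y=1\}}$ and $\beta=k^1_{\{\hat Y=1\}}$.

The implications (b)⇒(a)⇒(w) are immediate. Appendix A proves (c)⇒(b), Appendices B and C prove Theorem 3.3, and Appendix D completes (a)⇒(c).

## A Proof of sufficiency

**Lemma A.1.** *If two environments differ only in $P^y$, then $(Y,F)$ has the same law in both, for every invariant predictor $F$.*

*Proof.* Let $\nu,\nu'$ be the two measures $P(F\in\cdot\,,Y=y)$. By (3), $(y-p)(\nu-\nu')(dp)=0$. So they agree away from $p=y$. They have equal total mass, so they agree there too. □

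Assume (c). Fix a classifier and a vertex $h$. Let $\bar\alpha_h$ be its largest false-positive rate and $\underline\beta_h$ its smallest true-positive rate, over all strategies, for a walk started at $h$.

**Lemma A.2.** $\underline\beta_h\le\phi_h(\bar\alpha_h)$.

*Proof.* The claim says that some test of $T_h$ does at least as well as both worst-case rates. This statement is symmetric in the labels, and it holds at leaves.

Strategies in different subtrees are chosen independently. So $\bar\alpha_h$ is the weighted average or the maximum of the $\bar\alpha_{h'}$, according as $h$ is fixed or free for label 0. Likewise $\underline\beta_h$ is an average or a minimum.

If $h$ is fixed for both labels, combine the tests obtained at its children. If $h$ is free for label 0, then $\underline\beta_{h'}\le\phi_{h'}(\bar\alpha_{h'})\le\phi_{h'}(\bar\alpha_h)$ for every child. Taking the minimum or the average gives the claim. The remaining case follows by symmetry. □

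**Proof of (c)⇒(b).** For a given $\lambda$, the worst-case risk of a classifier is

$$\sum_r\lambda(r)\big[\gamma\pi_r(0)\bar\alpha_r+\pi_r(1)(1-\underline\beta_r)\big].$$

By Lemma A.2, this is at least the risk of the best classifier based on $\Phi^*$. So the predictor $F^*$ of $\Phi^*$ is OOD optimal.

Let $\Phi$ be invariant on a spanning set, and hence on $\mathcal P$, with predictor $F$. By Lemma A.1, the law of $F$ given $(r,Y)$ does not depend on the strategies. By Lemma A.2, its curve at root $r$ is at most $\phi_r$. Blackwell's theorem gives one kernel that turns $\Phi^*$ into a variable $F'$ such that $(Y,F')$ has the law of $(Y,F)$ in every environment. In the pooled law,

$$I(Y;\Phi)=I(Y;F')\le I(Y;\Phi^*),$$

so $\Phi^*$ is a MIP.

If $\Phi$ is also a MIP, then $Y\perp\Phi^*\mid F'$, and therefore $F^*=P(Y=1\mid F')=F'$ almost surely. The pooled law charges every root, so this equality holds in every environment. Thus $F$ has the same risks as $F^*$. □

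## B The environment splits

Assume (w). Let $\mathcal V^y$ be the space of $f\in\mathbb R^{\mathcal W}$ for which some $g$ satisfies

$$\langle P^y,f\rangle=\langle P^{1-y},g\rangle\quad\text{for all }P\in\mathcal P.$$

Call the function $P\mapsto\langle P^y,f\rangle$ the *value* of $f$. The values of $\mathcal V^0$ and of $\mathcal V^1$ form the same finite-dimensional space $\mathcal M$. Fix a linear, value-preserving map $a\mapsto a^\sharp$ from $\mathcal V^0$ to $\mathcal V^1$.

**Lemma B.1.** *$\mathcal V^y$ contains $\mathbf 1$, and it contains a strictly positive $e^y$ whose value is constantly $1$. For any evidence, any invariant $F$ and any event $G$ determined by $F$, we have $k^y_G\in\mathcal V^y$.*

*Proof.* By symmetry take $y=1$. By (3), the function $w\mapsto\mathbb E[(1-F)\varphi(F)\mid w,Y=1]$ lies in $\mathcal V^1$ for bounded $\varphi$.

With constant evidence, (w) supplies an invariant $F$. It is a conditional expectation of $\bar P(Y=1\mid W)$, so it is bounded away from 0 and 1. Taking $\varphi(p)=1/(1-p)$ gives $\mathbf 1$. Taking $\varphi(p)=1/(p(1-p))$ gives a positive $e^1$ with value $\mathbb E_P[Y/F]=1$.

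For general evidence, truncating $1_G/(1-F)$ and passing to the limit shows that $k^1_{G\cap\{F<1\}}\in\mathcal V^1$. Also $k^1_{\{F=1\}}=\mathbf 1-k^1_{\{F<1\}}\in\mathcal V^1$. □

The *fiber* of $P$ is the set of laws $P'$ with $\langle P'^y,f\rangle=\langle P^y,f\rangle$ for both $y$ and all $f\in\mathcal V^y$.

**Lemma B.2.** *$\mathcal P$ contains the fiber of each of its members.*

*Proof.* Let $P'$ be in the fiber of $P\in\mathcal P$. Mixing both with a small multiple of $\bar P$ and using closedness, we may assume $P'>0$.

Take any positive function $g(w,y)$. Let $C$ be $Y$ flipped with probability $\varepsilon g(W,Y)$. For small $\varepsilon$, the Bayes error under $P'$ is $\varepsilon\,\mathbb E_{P'}g$. The rule $\hat Y=C$ has worst-case error $\varepsilon\max_{\mathcal P}\mathbb E g$.

By Lemma B.1, a 1-optimal invariant rule has the same error under $P'$ as under $P$. Hence $\mathbb E_{P'}g\le\max_{\mathcal P}\mathbb E g$. Adding constants extends this to all $g$, and separation gives $P'\in\mathcal P$. □

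A *ray of class $y$* is an extreme ray $f$ of the polyhedral cone $\{f\in\mathcal V^y:f\ge0\}$, normalized by $\langle\bar P^y,f\rangle=1$. There are finitely many, and they generate this cone. Since $\mathbf 1\in\mathcal V^y$, they span $\mathcal V^y$ and their supports cover $\mathcal W$.

A set $B\subseteq\mathcal W$ is a *block* if multiplication by $1_B$ preserves both $\mathcal V^0$ and $\mathcal V^1$. By extremality, a ray whose support meets a block is supported inside it.

**Proposition B.3.** *Any two rays with intersecting supports have the same value.*

*Proof.*

**Step 1: levels.** For each $\mu\in\mathcal M$, fix a maximizer $P_\mu\in\mathcal P$ of $\mu$. The function $\mu$ is constant on fibers, so by Lemma B.2 we may take $P_\mu$ to have the largest support in its fiber.

Let $0\le r_1<\dots<r_m$ be the distinct numbers obtained by evaluating the values of the rays at $P_\mu$. A ray has *level* $j$ if its number is $r_j$. Let $W^y_j$ be the union of the supports of the class-$y$ rays of level $j$. Let $a_j$ be the sum of the class-0 rays of level $j$.

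The zero set of $P_\mu^y$ is $W_1^y$ if $r_1=0$, and is empty otherwise. Indeed, a ray with number 0 is supported in the zero set. Conversely, suppose that the coordinate $(w,y)$ vanishes on the whole fiber. Linear programming duality gives $f\in\mathcal V^y$ with $f\ge1_{\{w\}}$ and $\langle P^y_\mu,f\rangle=0$, and we decompose $f$ into rays.

The *type* of $\mu$ records the level of each ray and whether $r_1=0$. There are finitely many types, and the type determines the sets $W_j^y$. Call a type *rich* if its members span $\mathcal M$. For a fixed rich type, we prove the following by induction on $j$.

> **Claim.** $W_j^0=W_j^1$. This set $W_j$ is a block, and every ray meeting it has level $j$.

Put $N=\mathcal W\setminus\bigcup_{i<j}W_i$. By induction, $N$ is a block containing $W_j^0$ and $W_j^1$, and all rays in $N$ have level at least $j$. Consequently:

> (†) If $f\in\mathcal V^y$ is nonnegative and is bounded by a nonnegative combination $f'$ of class-$y$ rays of level $j$, then $f$ is itself such a combination.

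To see this, apply the functional $\langle P_\mu^y-r_j\bar P^y,\cdot\rangle$. It is nonnegative on every ray in $N$ and vanishes on exactly those of level $j$. It is therefore nonnegative on $f$ and on $f'-f$, and it vanishes on their sum.

**Step 2: an evidence kernel.** Take $\mu$ of the given type and write $P_*=P_\mu$. Let $g\in\mathcal V^1$ have value $\mu$. For small $\delta>0$, put

$$b=\mathbf 1-\delta e^1-\delta^2g\ \in(0,1)^{\mathcal W}.$$

Given a cost $\gamma$ and a nonnegative $a\in\mathcal V^0$, with $a$ and $\gamma a$ small, define binary evidence by

$$\Pr(C=1\mid w,0)=a(w),\qquad \Pr(C=1\mid w,1)=\tilde b(w),\qquad \tilde b=b+\gamma a^\sharp .$$

The rule $\hat Y=C$ has risk $\delta+\delta^2\mu(P)$, which is largest at $P_*$. So a $\gamma$-optimal invariant $F$ satisfies

$$R_\gamma(1\{O>\gamma\},P_*)\le R_\gamma(C,P_*). \tag{5}$$

In Steps 3 and 4 we show that

$$W_j^0\subseteq W_j^1,\quad\text{and if the two are equal, then } b\,1_{W_j}\in\mathcal V^1. \tag{6}$$

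**Step 3: the case $r_j=0$.** Here $j=1$. Take $a=\gamma^{-3/2}a_1$ and let $\gamma\to\infty$, so that $\tilde b\to b$. We write $\mathcal O(\cdot)$ for bounds in this limit. Let $\alpha,\beta$ be the rates of $1\{O>\gamma\}$.

The risk of this rule at $\bar P$ is at most 1, so $\alpha=\mathcal O(1/\gamma)$. It therefore predicts 1 with probability $\mathcal O(1/\gamma)$ given $(w,C=0)$. Hence $\beta\le\tilde b+\mathcal O(1/\gamma)$. Since $\langle P_*^0,a\rangle=0$, inequality (5) reads

$$0\le\gamma\langle P_*^0,\alpha\rangle\le\langle P_*^1,\beta-\tilde b\rangle .$$

It follows that $\langle P_*^0,\alpha\rangle=\mathcal O(\gamma^{-2})$, and that $\beta\to b$ outside $W_1^1$.

Let $G=\{O>\gamma^{7/4}\}$. By (3),

$$P_*(Y=1,\ \gamma<O\le\gamma^{7/4})\le\gamma^{7/4}\langle P_*^0,\alpha\rangle\to0.$$

So $k_G^1\to b$ outside $W_1^1$.

Also by (3), $\bar P(Y=0,G)\le\gamma^{-7/4}$. On $W_1^0$, each value of $C$ has probability at least a constant times $\gamma^{-3/2}$ under label 0. There $\Pr(G\mid w,C)=\mathcal O(\gamma^{-1/4})$, so $k^1_G\to0$ on $W_1^0$.

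As $b>0$, these two limits force $W_1^0\subseteq W_1^1$. If the sets are equal, then $b-b\,1_{W_1}=\lim k^1_G$ lies in $\mathcal V^1$. This proves (6).

**Step 4: the case $r_j>0$.** Let $Z=W_1$ if $r_1=0$, and $Z=\emptyset$ otherwise. Both $P_*^0$ and $P_*^1$ are positive outside $Z$ and vanish on $Z$. Fix $\gamma$ with $\gamma P_*^0>2P_*^1$ outside $Z$. Take $a=\sum_{i\le j}\varepsilon^ia_i$ with $\varepsilon$ small.

Outside $Z$, the rule $\hat Y=C$ is the unique Bayes rule for $P_*$. So (5) gives

$$O>\gamma\iff C=1\qquad\text{almost surely on }\{W\notin Z\}. \tag{7}$$

Let $G=\{\gamma<O<\infty\}$. For $l<j$, put $L_l=\{W\in W_1\cup\dots\cup W_l\}$ and

$$J_l=\mathbb E_{\bar P}[(Y-F)1_G1_{L_l}],\qquad J_0=0.$$

We first show that $J_l\le0$. Let $\eta=\bar P(Y=1\mid X)$. When $C=1$, its odds are of order $\varepsilon^{-i}$ on $W_i$ for $i<j$, and at least of order $\varepsilon^{-j}$ on $N$. When $C=0$ they are bounded, and by (7) this occurs in $G$ only on $Z$.

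So for $1\le l<j$ there is a number $q$ such that $\eta\le q$ on $G\cap L_l$ and $\eta\ge q$ on $G\setminus L_l$. Replace $Y$ by $\eta$ in $J_l$. The part where $F\ge q$ is nonpositive. By (3), the part where $F<q$ equals

$$-\mathbb E_{\bar P}\big[(\eta-F)1_{G\setminus L_l}1\{F<q\}\big],$$

which is also nonpositive.

Now put $\kappa^y(w)=\mathbb E[\,|y-F|\,1_G\mid w,Y=y]$. By (3), this is a nonnegative element of $\mathcal V^y$. By (7), $\kappa^01_N\le\varepsilon^ja_j$. So by (†), $\kappa^01_N$ is a combination of rays of level $j$. Define

$$D=\langle P_*^1-r_j\bar P^1,\ \kappa^11_N\rangle\ge0 .$$

We evaluate (3) under $P_*$, block by block. On $W_i$, the contribution is $r_i$ times the contribution under $\bar P$. On $N$, it is $D$ plus $r_j$ times the contribution under $\bar P$, and the latter contribution is $-J_{j-1}$ by (3). Hence

$$0=\sum_{i<j}r_i(J_i-J_{i-1})-r_jJ_{j-1}+D,\qquad\text{so}\qquad D=\sum_{1\le l<j}(r_{l+1}-r_l)J_l\le0 .$$

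Thus $D=0$, and $\kappa^11_N$ is supported in $W_j^1$. The function $k^1_G1_N\in\mathcal V^1$ has the same support.

On $W_j^0$ we have $a>0$, so $F<1$ almost surely when $C=1$. By (7), $k^1_G=\tilde b>0$ there. Therefore $W^0_j\subseteq W_j^1$. If the sets are equal, then $\tilde b\,1_{W_j}=k_G^11_N\in\mathcal V^1$. Letting $\varepsilon\to0$ proves (6).

**Step 5: completing the induction.** Hypothesis (w) is symmetric in the labels. So (6) also holds with the labels exchanged, and $W^0_j=W_j^1$.

Then $b\,1_{W_j}\in\mathcal V^1$ for all small $\delta$, and the coefficient of $\delta^2$ gives $g\,1_{W_j}\in\mathcal V^1$. The type is rich, so the admissible $g$ span $\mathcal V^1$. The same holds for $\mathcal V^0$, so $W_j$ is a block.

A ray meeting $W_j$ is supported in it, and so is bounded by a combination of rays of its class and of level $j$. By (†) it has level $j$. This proves the Claim.

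**Step 6: conclusion.** Let $\nu\in\mathcal M$ be the difference of the values of two rays with intersecting supports. By the Claim, $\nu(P_\mu)=0$ whenever $\mu$ has a rich type. Such $\mu$ are dense, since the others lie in finitely many proper subspaces. Letting $\mu\to\nu$ through them gives

$$\max_{\mathcal P}\nu=\lim\mu(P_\mu)=\lim\nu(P_\mu)=0.$$

The same argument applies to $-\nu$, so $\nu=0$. □

**The form (4).** Group the points of $\mathcal W$ into cells $H$ according to the common value $v_H$ of the rays through them. Each ray lies in one cell. Since the rays span, the cells are blocks, and

$$\langle P^y,f1_H\rangle=v_H(P)\,\langle\bar P^y,f1_H\rangle\qquad(f\in\mathcal V^y).$$

Taking $f=\mathbf 1$ shows that $\pi_H=P(Y\in\cdot\mid H)$ does not depend on $P$.

Let $\mathcal Q^y_H$ be the polytope of laws on $H$ that give each $f\in\mathcal V^y$ the same mean as $\bar P(\cdot\mid H,y)$ does. Let $\Lambda$ be the set of cell distributions of members of $\mathcal P$. Every member of $\mathcal P$ has the form (4). Conversely, every law of the form (4) lies in the fiber of a member of $\mathcal P$, and so belongs to $\mathcal P$ by Lemma B.2.

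## C Each class follows a tree

Fix a cell $H$ and drop it from the notation. For a test on $H$, put

$$\bar\alpha=\max_{Q\in\mathcal Q^0}\langle Q,\alpha\rangle,\qquad\underline\beta=\min_{Q\in\mathcal Q^1}\langle Q,\beta\rangle.$$

Call the test *similar* if neither inner product depends on $Q$.

Extend any finite-valued evidence on $H$ by revealing $Y$ outside $H$. By (4), the worst-case risk of a classifier is at least

$$\max_{\lambda\in\Lambda}\lambda(H)\,\big[\gamma\pi(0)\bar\alpha+\pi(1)(1-\underline\beta)\big],$$

with equality if it makes no errors outside $H$. Together with Lemma B.1, this gives the following.

> (‡) Under (w), for each finite-valued evidence on $H$ and each $\theta>0$, some similar test maximizes $\underline\beta-\theta\bar\alpha$ among all tests. Under (a), these tests can be chosen pointwise nonincreasing in $\theta$, since they threshold one predictor.

Call $S\subseteq H$ *unavoidable* for a compact convex set of laws $\mathcal Q$ if $\min_{\mathcal Q}Q(S)>0$.

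**Lemma C.1.** *Suppose that each unavoidable set supports a real function $d$ with $\langle Q,d\rangle=1$ for all $Q\in\mathcal Q$. Then $\mathcal Q$ is a tree family.*

*Proof.* Unavoidability is a nonconstant monotone Boolean function of $S$. Its *minterms* are the minimal unavoidable sets. Its *maxterms* are the minimal sets meeting every minterm. Put $c_w=\max_{\mathcal Q}Q(w)$.

Let $S$ be a minterm, with its function $d$, and let $w\in S$. Some $Q$ vanishes on $S\setminus\{w\}$, and for it $Q(w)d(w)=1$. So $d>0$ on $S$. Then $Q(w)d(w)\le1$ for all $Q$, which gives $d(w)=1/c_w$. Thus

$$\sum_{w\in S}Q(w)/c_w=1\qquad\text{for every minterm }S\text{ and every }Q\in\mathcal Q. \tag{8}$$

Let $T$ be a maxterm. Its complement is avoidable, so some $Q$ is supported in $T$. Each $w\in T$ is the only point of $T$ in some minterm, so $Q=c\,1_T$ by (8). Applying (8) again gives $|S\cap T|=1$ for every minterm $S$.

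We now use Gurvich's theorem (Gurvich, 1977; Karchmer et al., 1993).

> If every minterm of a monotone Boolean function meets every maxterm in exactly one point, then the function is computed by an AND/OR tree in which each relevant variable labels exactly one leaf.

Take any such tree. For a vertex $h$, let $c_h$ be the sum of $c_w$ over a maxterm of the subtree at $h$. Any two choices extend to maxterms of the whole tree that agree outside this subtree. Both extensions have weight 1, so $c_h$ is well defined. In the same way, given $Q$, equation (8) lets us define $x_h$ as the sum of $Q(w)/c_w$ over a minterm of the subtree.

Writing $h'$ for the children of $h$, we have:

- at an OR vertex, $c_h=\sum c_{h'}$ and $x_h=x_{h'}$;
- at an AND vertex, $c_h=c_{h'}$ and $x_h=\sum x_{h'}$.

So $c_hx_h$ is additive over children, equals 1 at the root, and equals $Q(w)$ at a leaf $w$.

Make the OR vertices fixed, with transitions $c_{h'}/c_h$, and make the AND vertices free. The strategy $x_{h'}/x_h$, arbitrary where $x_h=0$, generates $Q$. Conversely, deterministic strategies generate the laws $c\,1_T\in\mathcal Q$, and other strategies generate mixtures of these. □

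**Proof of Theorem 3.3.** It remains to show that $\mathcal Q^0$ and $\mathcal Q^1$ are tree families. Let $S$ be unavoidable for $\mathcal Q^1$. Let the evidence reveal $Y$ on $S$ and be blank on $H\setminus S$. The similar tests of (‡) satisfy

$$\underline\beta-\theta\bar\alpha\ge\min_{\mathcal Q^1}Q(S)>0.$$

As $\theta\to\infty$ we get $\alpha\to0$, because $\mathcal Q^0$ contains a strictly positive law. Outside $S$ we have $\beta=\alpha$. So a limit point of $\beta$ is supported on $S$ and has a constant positive mean on $\mathcal Q^1$. Lemma C.1 applies, and the argument for $\mathcal Q^0$ is symmetric. □

## D The two classes share a tree

Assume (a). Take the trees of Lemma C.1 for $\mathcal Q^0$ and $\mathcal Q^1$, with weights $c^0$ and $c^1$. By coverage, both have leaf set $H$.

The quantity $\bar\alpha$ is computed from the leaf values $c^0_x\alpha(x)$ by adding at fixed vertices and taking maxima at free ones. The quantity $\underline\beta$ is computed from $c^1_x\beta(x)$ in the other tree, with minima in place of maxima.

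Call a pair of leaves fixed or free for label $y$ according to its lowest common ancestor in the tree of $y$. This colors the pairs with four colors.

**Lemma D.1.** *No triangle has three different colors.*

*Proof.* Suppose that one does. For each label, one of its pairs differs from the other two, and these two exceptional pairs are distinct. Name the leaves so that $uv$ is exceptional for label 0 and $vw$ for label 1. An exceptional pair has the lowest common ancestor of the three pairs. So the two formulas, restricted to these leaves, are

$$A=\begin{cases}\max(s_u,s_v)+s_w&uv\text{ free for }0,\\ \max(s_u+s_v,\,s_w)&uv\text{ fixed for }0,\end{cases}\qquad 
B=\begin{cases}t_u+\min(t_v,t_w)&vw\text{ free for }1,\\ \min(t_u,\,t_v+t_w)&vw\text{ fixed for }1.\end{cases}$$

*The evidence.* Each $x\in\{u,v,w\}$ emits either a blank or one of a few *signals*. A signal with parameters $(\sigma,\tau)$ has probability $\varepsilon\zeta\sigma/c_x^0$ under label 0 and $\zeta\tau/c^1_x$ under label 1. Here $\zeta>0$ is small and fixed, and $\varepsilon\to0$.

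For any other leaf, find its lowest ancestor in the tree of label 1 that lies above one of $u,v,w$. If that ancestor is free, the evidence reveals $Y$. If it is fixed, the evidence is blank.

*The limiting problem.* Given a test, let $s_x$ and $t_x$ be the sums of $\sigma$ and of $\tau$ over the signals at $x$, each weighted by the probability of predicting 1 on that signal. A test with $\bar\alpha=\mathcal O(\varepsilon)$ predicts 1 on blanks with probability $\mathcal O(\varepsilon)$. Therefore

$$\bar\alpha\ge\varepsilon\zeta A,\qquad \underline\beta\le\zeta B+\mathcal O(\varepsilon). \tag{9}$$

Both are equalities, with no error term, if the test predicts 0 on blanks and follows revealed labels.

By (‡), there are similar tests $\psi_1\le\psi_2$ that are optimal for $\theta=3/(4\varepsilon)$ and $\theta=1/(5\varepsilon)$ respectively. Comparison with the test that always predicts 0 shows that both have $\bar\alpha=\mathcal O(\varepsilon)$.

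Pass to a subsequence on which their signal weights converge. By (9) and its equality case, the limits maximize $B-\frac34A$ and $B-\frac15A$ respectively. Moreover, $(\bar\alpha/\varepsilon\zeta,\ \underline\beta/\zeta)\to(A,B)$ for each test.

*Case 1: $vw$ is fixed for label 1.* Give $u$ the signals $(0,1)$ and $(4,1)$, give $v$ the signal $(4,2)$, and give $w$ the signal $(2,2)$. Then $s_u\ge4(t_u-1)_+$, $s_v=2t_v$ and $s_w=t_w$. The least $A$ compatible with $B\in[0,2]$ is

$$\max(B,\ 3B-2)\ \text{ if $uv$ is free for 0},\qquad \max\!\big(\tfrac23B,\ 2B-\tfrac43,\ 4B-4\big)\ \text{ if it is fixed}.$$

In both cases the first optimum has $B=1$, and the second has $B=2$ and $A=s_u=4$.

- If $uv$ is free, the first optimum has $A=1$, which forces $t_w=1$. The second forces $t_w=0$.
- If $uv$ is fixed, the first has $A=2/3$, which forces $t_v=1/3$. The second forces $t_v=0$.

Either way this contradicts $\psi_1\le\psi_2$.

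*Case 2: $uv$ is fixed for label 0.* Exchange the labels, and exchange $u$ with $w$. This reduces to Case 1.

*Case 3: both exceptional pairs are free.* Give $u,v,w$ the signals $(1,1)$, $(1,1)$, $(2,1)$ respectively. Then

$$B-\tfrac34A\le\tfrac14t_u-\tfrac12t_w,\qquad B-\tfrac15A\le\tfrac45t_u+\tfrac35\min(t_v,t_w).$$

The first optimum has $t_u=1$, $t_w=0$ and $(A,B)=(1,1)$. The second has $t_u=t_v=t_w=1$ and $(A,B)=(3,2)$.

Since both tests are similar, the worst-case rates of the test $\psi_2-\psi_1$ are the differences of theirs. By (9), its limit has $A\le2$ and $B\ge1$, with $t_u=0$. But $B\ge1$ then forces $t_v=t_w=1$, and so $A=3$. This is a contradiction. □

**Proof of (a)⇒(c).** We use Gallai's theorem (Gallai, 1967; see Gyárfás and Simonyi, 2004).

> If a complete graph on at least two vertices is edge-colored with no three-colored triangle, then its vertices can be partitioned into at least two parts so that each pair of parts is joined in a single color, and at most two colors occur between parts.

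Apply this to any subset of $H$ with at least two points. We claim that the subset splits into two nonempty sides joined in a single color. This is clear if only one color occurs between parts.

If two occur, they differ for some label $y$. Choose one leaf from each part, and take the lowest common ancestor of these leaves in the tree of $y$. Separate the leaves lying under one child from the rest. All pairs across this split have the same type for label $y$, and hence the same color. The corresponding split of the parts proves the claim.

Splitting recursively gives a binary tree on $H$, with each vertex marked fixed or free for each label. Every pair of leaves keeps its original color.

The minterms of an AND/OR tree with distinct leaves are the maximal sets of leaves that pairwise meet at AND vertices. So, for each label, the new tree computes the same Boolean function as the old one. The proof of Lemma C.1 applies to any tree computing that function, so the new tree generates $\mathcal Q^y$ for both $y$. Taking one such tree for each cell turns (4) into a causal forest. □

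## E Proofs of the consequences

**Proof of Corollary 3.4.** Assume (w). A free vertex with two or more children would produce an environment with a zero probability. So each $\mathcal Q_H^y$ in (4) is a single law, and $P(Y\mid W)$ is fixed.

Conversely, if $P(Y\mid W)$ is fixed, then $X$ itself is invariant, and its predictor is Bayes in every environment. □

**Proof of Theorem 3.5.** We may take $\mathcal Q$ closed and convex. If it is a tree family, Theorem 3.2 gives (b), which excludes the second alternative.

Otherwise, Lemma C.1 gives an unavoidable set $S$ such that every function supported on $S$ with constant mean on $\mathcal Q$ has mean zero. Let $C$ reveal $Y$ on $S$ and be blank elsewhere. Following $C$, and guessing on blanks, has worst-case accuracy $\frac12+\frac12\min_{\mathcal Q}Q(S)>\frac12$.

Let $\Phi$ be invariant with predictor $F$, and let $G$ be an event determined by $F$. By Lemma A.1, both $k^0_G$ and $k^1_G$ have constant mean on $\mathcal Q$. Their difference is supported on $S$, so the two means are equal.

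Thus $F$ is independent of $Y$ in every environment. By (3), $F=1/2$ almost surely, and so $\Phi$ is independent of $Y$. □
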